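# ON DIRECTIONAL PSEUDO-REGULARITY AND TOPOLOGICAL LINEARIZATION OF DEGENERATE SYSTEMS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider finitely many $C^1$ equations on a closed convex subset of a separable Banach space. Suppose that, throughout a relatively open set, a directional pseudo-regularity estimate of any orders holds along a path of almost critical directions which recedes from all compact sets. We prove that a homeomorphism then turns the system into a linear projection, although no constraint qualification is assumed. For $C^2$ systems with finitely many equality and inequality constraints on a separable infinite-dimensional Hilbert space, we deduce a second-order condition that is necessary and sufficient for such a linearization to persist under small perturbations. We also prove that the endpoint mapping of a smooth driftless bracket-generating control system on $L^p$, $1\le p<\infty$, is a topological submersion at every control, abnormal or not.

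**Keywords.** Abnormal point; Directional pseudo-regularity; Endpoint mapping; Hilbert manifold; Implicit function theorem.

**2020 Mathematics Subject Classification.** 49J53, 58C15, 57N20, 53C17.

## 1. Introduction

When the derivative of a constraint mapping is onto, the implicit function theorem supplies coordinates in which the mapping is linear. Directional regularity models were designed for points where this assumption fails. Gfrerer [13] introduced metric pseudo-regularity to derive optimality conditions for degenerate programs. Ngai, Tron, and Tinh [17] computed tangent cones from directional Hölder estimates, and Nguyen and Nguyen [18] studied a model with several orders and general gauges. Higher-order assumptions also yield openness [2], square-root metric regularity [4], and anisotropic covering estimates [19].

These results recover the estimates of the regular theory, but not its coordinates. When a degenerate solution set is described up to homeomorphism, as in [9], it is described as a cone. In finite dimensions, Guddat, Jongen, and Rückmann [14] showed that a compact feasible set is topologically stable exactly when the Mangasarian–Fromovitz condition holds on it. This leads to the question: *can pseudo-regularity restore the implicit function theorem itself in infinite dimensions?*

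Our first goal is to show that it can, with continuous coordinates. Theorem 3.1 concerns a $C^1$ mapping $F$ from a closed convex subset of a separable Banach space into a finite-dimensional space $Y$. Its hypothesis is a pseudo-regularity estimate on a relatively open set $E$, along a receding path of almost critical directions (Definition 3.2). Its conclusion is that $E$ embeds as an open subset of $Y\times\ell^2$ so that $F$ becomes the first projection. The solution sets in $E$ are therefore topological Hilbert manifolds, and they form a product family near every point. The degenerate points need not be isolated.

Our second goal is to verify the hypothesis in concrete terms.

1. Consider a $C^2$ system $g(x)\in K$ on a separable infinite-dimensional Hilbert space, with $K\subset Y$ closed and convex. Linearization holds, stably under $C^2$-small perturbations, if the Hessian associated with each nonzero abnormal multiplier has a negative point in its essential spectrum. For polyhedral $K$, this condition is also necessary for stability (Theorem 4.1).
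2. A compact quadratic form on such a space can be linearized at the origin exactly when it has infinitely many eigenvalues of each sign, with consecutive ratios bounded away from zero (Theorem 4.2). Infinite Morse index alone is thus insufficient.
3. For a smooth driftless system which is bracket generating at its initial point, the $L^p$ controls ($1\le p<\infty$) with a given endpoint form a topological Hilbert manifold (Theorem 4.3).

The closest earlier results to the third statement are homotopical. Boarotto and Lerario [8] proved that the endpoint mapping is a Hurewicz fibration, and Agrachev, Boarotto, and Lerario [1] showed that the singular curves of generic structures of rank at least three are homotopically invisible. To our knowledge, the manifold property at arbitrary abnormal controls is new.

The topological part of our proof is a fibre-preserving version of Toruńczyk's arguments [20, 21]. It uses the correction in [7], the sliding device of [3], and a radial squeeze of the kind found in [12]. Toruńczyk and West [22] developed the fibred theory for the Hilbert cube, and a Hilbert space analogue is also attributed to them. We know no published proof in the form needed here, so we give one, without claiming that its method is new.

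Section 2 collects the tools. Section 3 introduces the model and proves the linearization theorem. Section 4 contains the infinitesimal criteria and the application to control systems.

## 2. Preliminaries

We write $\mathbb B(x,r)$ for a closed ball and $d(x,A)$ for the distance to a set. Put $\mathbf s=\mathbb R^{\mathbb N}$, and let $\mathbb D$ and $\mathbb S$ be the closed unit ball and the unit sphere of $\ell^2$. A Polish space is a separable completely metrizable space. We use the following classical facts; see [6] for (F1)–(F3), [16, Chapter 6] for (F4), and [11, Chapter 5] for (F5).

**(F1)** The ball $\mathbb D$ and all separable infinite-dimensional Fréchet spaces are homeomorphic to $\mathbf s$. Every Polish space embeds in $\mathbf s$ as a closed set.

**(F2)** Some homeomorphism $\mathbb D\to\mathbf s\times\mathbf s\times\mathbf s\times\mathbb R$ maps $\mathbb S$ into $\mathbf s\times\{(0,0,0)\}$ and maps $0$ to $(0,0,0,3)$. This is Anderson's extension theorem for homeomorphisms between $Z$-sets, applied to $\mathbb S\cup\{0\}$.

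**(F3)** A continuous map $f$ from a nonempty closed subset $A$ of a metric space into a normed space has a continuous extension whose value at $z$ lies in $\operatorname{conv}\{f(e):e\in A,\ d(e,z)\le3d(z,A)\}$ (Dugundji).

**(F4)** Let $\mathcal U_0,\mathcal U_1,\dots$ be covers of a set, each a star-refinement of the preceding one. There are a pseudometric and a constant $c>0$ such that the members of $\mathcal U_n$ have diameter at most $2^{-n}$, and every set of diameter at most $c2^{-n}$ lies in a member of $\mathcal U_n$.

**(F5)** Let $F$ be a $C^1$ mapping between Banach spaces, $C$ a closed convex set, and $x\in C$. Suppose that $DF(x)\big((C-x)\cap\mathbb B(0,R)\big)\supset\mathbb B(0,\rho)$ and $\kappa>R/\rho$. Then $d(x,C\cap F^{-1}(y))\le\kappa\|y-F(x)\|$ for all $y$ near $F(x)$ (Robinson).

We often use the following consequence of paracompactness. If a requirement on a number is met, locally on a metric space, by all sufficiently small positive constants, then it is met by a positive continuous function. This function can be given any prescribed positive Lipschitz bound. Likewise, a locally bounded function has a continuous majorant.

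A *tolerance* on a metric space $N$ is a positive continuous function $\varepsilon$. For continuous $f,f':P\to N$, we call $f'$ *$\varepsilon$-close* to $f$ if $d(f'(p),f(p))\le\varepsilon(f(p))$ for all $p$. Approximation always means approximation within every tolerance. It is transitive, independent of the compatible metric, and preserved by composition with fixed continuous maps. After shrinking the tolerance, the roles of $f$ and $f'$ may be exchanged.

A property of maps is *open* if it passes from $f$ to all maps sufficiently close to $f$. Given an open cover $\mathcal W$ of $N$, every $f'$ sufficiently close to $f$ satisfies:

$$\text{each point has a neighborhood }V\text{ with }f'^{-1}(V)\subset f^{-1}(W)\text{ for some }W\in\mathcal W.\tag{2.1}$$

To see this, take a $\frac12$-Lipschitz tolerance for which each $\mathbb B(z,4\varepsilon(z))$ lies in a member of $\mathcal W$.

The next two lemmas are forms of results in [21].

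**Lemma 2.1.** *Let $N$ be completely metrizable, $\mathcal F\subset C(P,N)$, and let $\mathcal O_1,\mathcal O_2,\dots$ be open sets of maps. Suppose that, for each $k$, every member of $\mathcal F$ can be approximated by members of $\mathcal F\cap\mathcal O_k$. Then every member of $\mathcal F$ can be approximated by maps in $\bigcap_k\mathcal O_k$ which are uniform limits of members of $\mathcal F$, for a fixed complete metric.*

*Proof.* Take $f_0\in\mathcal F$ and a $1$-Lipschitz tolerance $\varepsilon_0\le1$. Choose $f_k\in\mathcal F\cap\mathcal O_k$ which is $4^{-k}\varepsilon_{k-1}$-close to $f_{k-1}$. Then choose a $1$-Lipschitz $\varepsilon_k\le\varepsilon_{k-1}$ such that all maps $\varepsilon_k$-close to $f_k$ belong to $\mathcal O_k$. Induction on $j\ge k$ gives
$$d(f_j,f_k)\le2\varepsilon_k(f_k)\sum_{k<i\le j}4^{-i}\le\varepsilon_k(f_k).$$
The sequence converges uniformly, and its limit is $\varepsilon_k$-close to $f_k$ for every $k\ge0$. □

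Given a metric $d$ on $M$, call $f:M\to N$ *$d$-thin* if each point of $N$ has a neighborhood whose preimage has diameter at most $1$. By (2.1), this property is open.

**Lemma 2.2** (shrinking criterion)**.** *Let $q:M\to N$ be a continuous surjection of completely metrizable spaces, and let $\mathcal H$ be a group of homeomorphisms of $M$. Suppose that, for every compatible metric $d$ on $M$, the map $q$ can be approximated by $d$-thin maps $q\phi$ with $\phi\in\mathcal H$. Then $q$ can be approximated by homeomorphisms which are pointwise limits of maps $q\phi$, $\phi\in\mathcal H$.*

*Proof.* Fix a complete metric $d$. Applying the assumption to $kd(\phi_0^{-1}\cdot,\phi_0^{-1}\cdot)$ shows that each $q\phi_0$ can be approximated by $kd$-thin members of $q\mathcal H$. Lemma 2.1 gives a map $f$ near $q$ which is $kd$-thin for all $k$. Its range is dense, because it is a uniform limit of surjections.

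For $z\in N$, the closed sets $f^{-1}(\mathbb B(z,1/n))$ are nonempty and nested, and their diameters tend to zero. Hence $f$ is bijective and has a continuous inverse. □

## 3. Directional Pseudo-Regularity and Topological Linearization

Throughout this section, $X$ is a separable Banach space and $Y=Y_1\times\cdots\times Y_m$ is a finite-dimensional Euclidean space. We first name the property to be established.

**Definition 3.1** (topological regularity)**.** A multifunction $T:X\rightrightarrows Y$ is *topologically regular* at $(\bar x,\bar y)\in\operatorname{gph}T$ if a neighborhood of this point in $\operatorname{gph}T$ admits a homeomorphism onto $V\times\ell^2$ which preserves the coordinate $y$. Here $V$ is an open neighborhood of $\bar y$.

For single-valued mappings, this is the property of being a topological submersion with fibre $\ell^2$.

Let $\Omega\subset X$ be open, let $C\subset X$ be closed and convex, and let $F=(F_1,\dots,F_m):\Omega\to Y$ be $C^1$. Put $T(x)=\{F(x)\}$ on $C\cap\Omega$ and $T(x)=\emptyset$ elsewhere. Inclusions $g(x)\in K$ with closed convex $K$ take this form after a slack variable is added. Fix a nonempty relatively open subset $E$ of $C\cap\Omega$. It is a Polish space.

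A continuous path $(v_\tau)_{\tau\ge1}$ of unit vectors is called *receding* if
$$\liminf_{\tau\to\infty}\|v_\tau-w\|\ge\tfrac12\qquad\text{for all }w\in X.$$
A weakly null path is receding, since the lower limit is then at least $\max\{\|w\|,1-\|w\|\}$.

**Definition 3.2** (pseudo-regularity along a receding path)**.** Let $\gamma_1,\dots,\gamma_m\ge1$. We say that $T$ is *$(\gamma,h,\mu)$-pseudo-regular on $E$ along the receding path $v$* if the following data exist: constants $\kappa,\delta_0>0$, a continuous function $\tau_0:E\times(0,\delta_0)\to[1,\infty)$, and continuous maps $z:\mathcal A\to C$ and $h_1,\dots,h_m,\mu:\mathcal A\to(0,\infty)$, where
$$\mathcal A=\{(x,\delta,\tau):x\in E,\ 0<\delta<\delta_0,\ \tau\ge\tau_0(x,\delta)\}.$$
With the notation
$$|y|_a=\kappa\sum_{i=1}^m\frac{\|y_i\|}{h_i(a)^{\gamma_i-1}},$$
these data must satisfy, for every $a=(x,\delta,\tau)\in\mathcal A$:

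- **(P1)** $\mathbb B(z(a),\mu(a))\subset\Omega\cap\mathbb B(x+\delta v_\tau,\delta/4)$;
- **(P2)** $d(x',T^{-1}(y))\le|y-F(x')|_a$ for each $x'\in C\cap\mathbb B(z(a),\mu(a))$ and all $y$ near $F(x')$;
- **(P3)** $|F(z(a))-F(x)|_a<\mu(a)/4$.

**Remark 3.1.** Condition (P2) is the estimate of [18, Definition 3.2], required on part of a directional neighborhood of $x$. Condition (P3) says that the direction is almost critical. The choice $h_i=\delta$ corresponds to Gfrerer's gauge. Nothing is assumed about the rank of $DF(x)$.

It suffices to check the conditions for all large $\tau$, uniformly on compact subsets of $E\times(0,\delta_0)$. The threshold for $\tau$ is then bounded along convergent sequences, so it is locally bounded and has a continuous majorant.

**Example 3.1.** Let $E=C=X=\ell^2$ and $F_i(x)=\sum_jx_j^{\gamma_i}$, with distinct odd $\gamma_i\ge3$. The normalization $w$ of $(1,-1,\dots,m,-m,0,\dots)$ is a zero of $F$, and $DF(w)$ is onto by the generalized Vandermonde determinant. Take shifts $w_n$ of $w$ with disjoint supports, and put
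$$v_{n+t}=\cos(\pi t/2)\,w_n+\sin(\pi t/2)\,w_{n+1},\qquad0\le t\le1.\tag{3.1}$$
Then $F(v_\tau)=0$, and the derivatives $DF(v_\tau)$ are uniformly surjective. The coordinates of $x$ on the support of $v_\tau$ tend to zero uniformly on compact sets. By (F5), Definition 3.2 holds with $z=x+\delta v_\tau$, $h_i=\delta$, and $\mu$ a small multiple of $\delta$.

We now extract two continuous constructions from the definition.

**Proposition 3.1.** *Under the conditions of Definition 3.2, the following hold.*

*(i) There is a continuous $G:\mathcal A\to C\cap\Omega$ with $F(G(x,\delta,\tau))=F(x)$ and $\|G(x,\delta,\tau)-x\|\le2\delta$. For compact sets $A\subset E\times(0,\delta_0)$ and $Q\subset X$,*
$$d(G(x,\delta,\tau),Q)\ge\delta/8\qquad\text{for all }(x,\delta)\in A,\text{ once }\tau\text{ is large enough}.\tag{3.2}$$

*(ii) There are a relatively open set $\mathcal D\subset C\times Y$ containing the graph of $F|_E$ and a continuous $\Gamma:\mathcal D\to E$ such that*
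$$F(\Gamma(x,y))=y,\qquad\Gamma(x,F(x))=x.\tag{3.3}$$

*Proof.* Consider the parameters $b=(a,y)$ with $|F(z(a))-y|_a<\mu(a)/4$. Let $x'\in C$ satisfy $\|x'-z(a)\|<\mu(a)$ and $r:=F(x')-y\ne0$. Apply (P2) to $F(x')-tr$ for small $t>0$. We obtain $c\in C$ such that $V=(c-x')/t$ satisfies
$$\|V\|<2|r|_a,\qquad|DF(x')V+r|_a<\tfrac12|r|_a.$$
With $c$ and $t$ fixed, these inequalities persist near $(b,x')$. A locally Lipschitz partition of unity therefore gives a locally Lipschitz field
$$V(b,x')=\omega(b,x')\big(c(b,x')-x'\big),\qquad\omega>0,\quad c(b,x')\in C,$$
which satisfies both inequalities on an open set containing all such pairs.

Start its flow at $z(a)$, with initial residual $r_0\ne0$. The trajectory stays in $C$, since by variation of constants it is an average of $z(a)$ and values of $c$. Along it,
$$e^{-3t/2}|r_0|_a\le|r|_a\le e^{-t/2}|r_0|_a.$$
Its length is thus at most $4|r_0|_a<\mu(a)$. It exists for all times and converges, locally uniformly in $b$, to a point $H(a,y)$. Put $H(a,y)=z(a)$ when $r_0=0$. The length bound gives continuity at these parameters too. Hence $H$ is continuous, and
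$$F(H(a,y))=y,\qquad\|H(a,y)-x-\delta v_\tau\|\le\delta/4.$$

By (P3), we may put $G(a)=H(a,F(x))$. The set $\{(w-x)/\delta:w\in Q,\ (x,\delta)\in A\}$ is compact, so its distance from $v_\tau$ is eventually at least $3/8$. This proves (i).

For (ii), put $\delta_1=\delta_0/2$ and $a(x,\delta)=(x,\delta,\tau_0(x,\delta))$. Choose a continuous $\eta>0$ such that $H(a(x,\delta),y)$ is defined when $\|y-F(x)\|\le\eta(x,\delta)$. The function
$$\tilde\eta(x,\delta)=\frac{\delta}{\delta_1}\min_{\delta\le\delta'\le\delta_1}\eta(x,\delta'),\qquad\tilde\eta(x,0)=0,$$
is continuous and strictly increasing in $\delta\in[0,\delta_1]$. So the equation $\tilde\eta(x,\delta)=\|y-F(x)\|$ defines a continuous function $\delta(x,y)$ near the graph.

Set $\Gamma(x,y)=H(a(x,\delta(x,y)),y)$ off the graph and $\Gamma(x,F(x))=x$. This map is continuous because $\|\Gamma(x,y)-x\|\le2\delta(x,y)$. Finally, restrict it to the open set where its values belong to $E$. □

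A map satisfying (3.3) will be called a *restoration*. A map between spaces equipped with maps to $Y$ is said to be *over $Y$* if it commutes with them. On a product with $E$, we use $F$ composed with the projection.

We first linearize $F$ after adding a dummy variable. The recursion in the proof comes from [20].

**Proposition 3.2.** *If a restoration exists, then $E\times\mathbf s$ is homeomorphic over $Y$ to an open subset of $Y\times\mathbf s$. If $E=X$ and the restoration is defined on $X\times Y$, this subset can be taken to be $Y\times\mathbf s$.*

*Proof.* Choose open covers $\mathcal U_n$ of $E$, each a star-refinement of the preceding one, with mesh tending to zero in a complete metric. For $V\subset E$, put $\widehat V=\overline{\operatorname{conv}}\,V\times\overline{F(V)}$. By (3.3), we can arrange that:

- $\widehat V\subset\mathcal D$ for $V\in\mathcal U_0$;
- $\Gamma(\widehat V)$ lies in a member of $\mathcal U_n$ for $V\in\mathcal U_{n+1}$.

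The pseudometric in (F4) is then a complete compatible metric. Use it to embed $E$ isometrically, as a closed set, in a separable Banach space $L$. Norms in the rest of this proof are those of $L$. Let $\Delta:L\to C$ extend the inclusion $E\to X$ as in (F3).

Put $\alpha=c/24$ and
$$\mathcal Z=\{(z,y)\in L\times Y:\|z-e\|<\alpha\text{ for some }e\in E\text{ with }F(e)=y\}.$$
This set is open by (3.3). If $(z,y)\in\overline{\mathcal Z}$, then $E\cap\mathbb B(z,3\alpha)$ lies in some $V\in\mathcal U_0$, and $(\Delta z,y)\in\widehat V$. Thus $r(z,y)=\Gamma(\Delta z,y)$ is continuous on $\overline{\mathcal Z}$. Extend it continuously to $r:L\times Y\to L$.

For $e\in E$, the set $E\cap\mathbb B(z,3\|z-e\|)$ contains $e$ and the points used to form $\Delta z$. If $6\|z-e\|\le c2^{-n-1}$, this set lies in a member of $\mathcal U_{n+1}$. Then $e$ and $\Gamma(\Delta z,F(e))$ lie in one member of $\mathcal U_n$. Taking the largest such $n$ gives
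$$\|r(z,F(e))-e\|\le\alpha^{-1}\|z-e\|\qquad\text{if }\|z-e\|<\alpha.\tag{3.4}$$

Let $\mathcal S$ be the separable Fréchet space of sequences $(u_n)$ in $L$ with $\sup_nn^k\|u_n\|<\infty$ for every $k$. A bounded sequence in $\mathcal S$ which converges coordinatewise converges in $\mathcal S$. For $(e,u)\in E\times\mathcal S$, put $y=F(e)$, $z_n=e+u_n$, and
$$t_1=z_1,\qquad t_{n+1}=z_{n+1}-r(z_n,y).\tag{3.5}$$
By (3.4), $\|t_{n+1}\|\le\|u_{n+1}\|+\alpha^{-1}\|u_n\|$ for large $n$, locally uniformly. Hence $\Psi(e,u)=(y,t)$ defines a continuous map into $Y\times\mathcal S$. It is injective, since $(y,t)$ determines every $z_n$ and $e=\lim z_n$.

Conversely, every $(y,t)$ determines a sequence $(z_n)$ through (3.5). Let $O$ be the set of $(y,t)$ such that, for some $N$,
$$(z_N,y)\in\mathcal Z,\qquad\sup_{n>N}\|t_n\|<\alpha.$$
This set is open and contains the range of $\Psi$. For $(y,t)\in O$, induction and (3.4) show that the points $e_n=r(z_n,y)$, $n\ge N$, belong to $E\cap F^{-1}(y)$ and satisfy $\|e_{n+1}-e_n\|\le\alpha^{-1}\|t_{n+1}\|$. They converge to some $e\in E\cap F^{-1}(y)$, and
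$$\|z_{n+1}-e\|\le\|t_{n+1}\|+\alpha^{-1}\sum_{k>n}\|t_k\|.$$
So $u=(z_n-e)$ belongs to $\mathcal S$ and $\Psi(e,u)=(y,t)$. The same $N$ works near $(y,t)$, and these estimates show that $e$ and $u$ depend continuously on $(y,t)$. Thus $\Psi$ is a homeomorphism onto $O$, and (F1) applies to $\mathcal S$.

In the global case, take $r(z,y)=\Gamma(\Delta z,y)$ everywhere. Then $(z_{n+1},y)\in\mathcal Z$ as soon as $\|t_{n+1}\|<\alpha$, so $O=Y\times\mathcal S$. □

It remains to remove the dummy variable, and here the receding path is essential. Put
$$M=E\times\mathbb D,\qquad\partial M=E\times\mathbb S,$$
and let $\pi:M\to E$ be the projection. From now on $E$ again carries the metric of $X$, and closures of its subsets are taken in $E$.

**Proposition 3.3.** *Under the conditions of Definition 3.2, $\pi$ can be approximated by homeomorphisms over $Y$.*

The proof needs four lemmas. Note first that sufficiently close maps $f_0,f_1$ into $E$ with $Ff_0=Ff_1$ are joined by the homotopy
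$$f_t=\Gamma\big((1-t)f_0+tf_1,\ Ff_0\big).\tag{3.6}$$
It preserves the values of $F$, and it stays within any given tolerance of $f_0$ if $f_1$ is close enough to $f_0$.

Let $C_0$ be the convex hull of a countable dense subset of $E$. The sets
$$\Sigma_0=\Gamma\big(\mathcal D\cap(C_0\times Y)\big),\qquad\Sigma=E\cap G\big(\mathcal A\cap(\Sigma_0\times\mathbb R^2)\big)$$
are $\sigma$-compact, because $Y$ is finite-dimensional.

**Lemma 3.1.** *Let $f:P\to E$ and $\varphi:P\to[0,\infty)$ be continuous, and let $\Lambda\subset E$ be closed and locally compact. Then $f$ can be approximated by maps $f'$ with $Ff'=Ff$ such that:*

*(i) $\overline{f'(P)}$ is a locally compact subset of $\Sigma\setminus\Lambda$;*

*(ii) each point of $E$ has a neighborhood on whose preimage under $f'$ the function $\varphi$ is bounded.*

*Proof.* Approximate the identity of $E$ by $b(x)=\sum_k\lambda_k(x)x_k$, where $(\lambda_k)$ is a countable locally finite partition of unity and $x_k\in C_0$. Then $R(x)=\Gamma(b(x),F(x))$ also approximates the identity.

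Choose a continuous function $l$ on $E$ which majorizes the largest active index $k$, the number $\|F(x)\|$, and the reciprocal of the distance from $(b(x),F(x))$ to $(C\times Y)\setminus\mathcal D$. Then $R(\{l\le k\})$ lies in a compact set $A_k\subset\Sigma_0$.

Take an arbitrarily small $\frac1{10}$-Lipschitz function $\delta:E\to(0,\delta_0)$ such that $C\cap\mathbb B(x,3\delta(x))$ lies in $E$ and meets $\Lambda$ in a compact set. By a finite covering of $A_k$, the set $\Lambda\cap\bigcup_{x\in A_k}\mathbb B(x,2\delta(x))$ lies in a compact set $\Lambda_k$.

We construct a continuous increasing function $\tau$ on $[0,\infty)$, affine between consecutive integers, and the compact sets
$$Q_k=\{G(x,\delta(x),\tau(t)):x\in A_k,\ k-1\le t\le k\}.$$
Using (3.2), choose $\tau(k-1)$ so large that $G(x,\delta(x),\tau')$ is defined and
$$d\big(G(x,\delta(x),\tau'),\ \Lambda_k\cup Q_1\cup\dots\cup Q_{k-2}\big)\ge\delta(x)/8$$
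for all $x\in A_k$ and $\tau'\ge\tau(k-1)$. This is a valid induction, since $Q_{k-2}$ depends only on earlier choices. We have $Q_k\subset\Sigma\setminus\Lambda$.

If $G(x,\delta(x),\tau')$ lies within $\delta(e)/40$ of $e\in E$, the Lipschitz bound gives $\delta(x)\ge\delta(e)/2$. Hence $\mathbb B(e,\delta(e)/40)$ cannot meet both $Q_j$ and $Q_k$ when $j\le k-2$. The family $(Q_k)$ is therefore locally finite. Now put
$$f'(p)=G\big(x,\delta(x),\tau(l(f(p))+\varphi(p))\big),\qquad x=R(f(p)).$$
If $l(f(p))+\varphi(p)\in[k-1,k]$, then $f'(p)\in Q_k$. Both assertions follow. □

**Lemma 3.2.** *Every continuous map $f$ from a Polish space $P$ into $E$ can be approximated by closed embeddings $j$ with $Fj=Ff$ and $j(P)\cap\Sigma=\emptyset$.*

*Proof.* Regard $P$ as a closed subset of $\mathbf s$, and write $\Sigma$ as a countable union of compact sets. Among the maps $f'$ with $Ff'=Ff$, consider the following countably many open properties.

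(a) For a given $i$, each point has a neighborhood on whose preimage the coordinate $p_i$ is bounded.

(b) For a given $i$ and rationals $\alpha<\beta$, the images of $\{p_i\le\alpha\}$ and $\{p_i\ge\beta\}$ have disjoint closures.

(c) The closure of the image misses a given one of the compact sets.

Properties (a) and (c) are dense by Lemma 3.1. For (b), take an approximation $f_0$ from that lemma, and a second one $f_1$ with $\Lambda=\overline{f_0(P)}$. Use (3.6) with a continuous $t=t(p)$ equal to $0$ on the first set and to $1$ on the second.

Lemma 2.1 gives a map $j$ with all these properties. It is injective by (b) and misses $\Sigma$ by (c). If $j(p^n)$ converges in $E$, every coordinate of $p^n$ is bounded by (a), so a subsequence converges in $P$. Thus $j$ is a closed embedding. □

**Lemma 3.3.** *Let $P\subset\partial M$ be closed, and let $f_t:P\to E$, $0\le t\le1$, be a homotopy over $Y$ with $f_0=\pi|_P$. Suppose that each track of the homotopy lies in a member of a family $\mathcal V$ of open subsets of $E$. Then there is a homeomorphism $\phi$ of $M$ over $Y$ such that:*

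*(i) $\pi\phi=f_1$ on $P$, and $\phi$ fixes every point of $E\times\{0\}$;*

*(ii) if $\phi(\xi)\ne\xi$, then $\pi(\xi)$ and $\pi\phi(\xi)$ lie in a common member of $\mathcal V$.*

*Proof.* By (F2), write the points of $M$ as $(e,a,b,c,t)\in E\times\mathbf s^3\times\mathbb R$. Replace $b$ by $b+\iota(e)$, where $\iota:E\to\mathbf s$ is a closed embedding. The coordinates $(a,b)$ now restrict to a closed embedding $i:P\to\mathbf s^2$.

Apply the open embedding $\Psi:E\times\mathbf s\to Y\times\mathbf s$ of Proposition 3.2 to $(e,c)$. This identifies $M$ with an open subset of $Z\times\mathbb R$, where $Z=Y\times\mathbf s\times\mathbf s^2$. Write
$$\Psi(f_t(p),0)=\big(F\pi(p),\beta(i(p),t)\big).$$
By Tietze's theorem, $\beta$ extends continuously to $\mathbf s^2\times\mathbb R$. Subtract this extension from the second coordinate of $Z$.

In the new coordinates, $p\in P$ is the point $(\zeta(p),0)$, where $\zeta(p)=(F\pi(p),0,i(p))$. The segment $\{\zeta(p)\}\times[0,1]$ lies in $M$, and $\pi(\zeta(p),t)=f_t(p)$. The set $\zeta(P)$ is closed in $Z$, and $E\times\{0\}$ lies in the level $t=3$.

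A partition of unity gives a continuous $\eta:Z\to[0,1)$, positive on $\zeta(P)$, with the following property: if $\eta(\zeta)>0$, then $\{\zeta\}\times[-\eta(\zeta),1+\eta(\zeta)]$ lies in $\pi^{-1}(V)$ for some $V\in\mathcal V$. Take a continuous $\chi:Z\to[0,1]$ which equals $1$ on $\zeta(P)$ and has closed support in $\{\eta>0\}$.

On each of these segments, let $\phi$ fix the endpoints, send $0$ to $\chi(\zeta)$, and be affine on both sides of $0$. Let $\phi$ be the identity elsewhere. This homeomorphism has the required properties. □

**Lemma 3.4.** *Let $K\subset E\setminus\Sigma$ be nonempty and closed. Then $\pi$ can be approximated by surjections $\pi_1:M\to E$ such that:*

*(i) for $k\in K$, one has $\pi_1(k,0)=k$, and $\pi_1(\xi_n)\to k$ implies $\xi_n\to(k,0)$;*

*(ii) $\pi_1$ can itself be approximated by maps $\pi\phi$, where $\phi$ is a homeomorphism of $M$ over $Y$.*

*Proof.* Put $\psi(e)=d(e,K)$ and
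$$N=\{(e,a)\in E\times\ell^2:\|a\|\le\psi(e)\},\qquad q(e,a)=(e,\psi(e)a).$$
Give $N$ the sum metric. We verify the assumption of Lemma 2.2 for $q:M\to N$ and the group of homeomorphisms over $Y$ which fix $K\times\{0\}$ pointwise.

Let $d$ be a compatible metric on $M$ and $\varepsilon$ a $1$-Lipschitz tolerance on $N$. Choose a positive $\frac1{10}$-Lipschitz function $\alpha\le\varepsilon(\cdot,0)/10$ on $E$ such that
$$\|e'-e\|\le\alpha(e)\ \Longrightarrow\ d((e',0),(e,0))\le\tfrac14.$$
Write $E_t=\{\psi\le t\alpha\}$. Lemma 3.1 and (3.6) give a homotopy over $Y$ from the identity to a map $f$ with $\overline{f(E)}\subset\Sigma$, such that the track of each $e$ stays in the open ball $V_e$ of radius $\alpha(e)/10$ about $e$.

Apply Lemma 3.3 to $P=E_1\times\mathbb S$ and $\mathcal V=\{V_e:e\in E_1\}$. The resulting homeomorphism $\phi_1$ moves only points above $E_2$. It changes the $E$-coordinate by at most $\alpha/4$, with $\alpha$ evaluated at either end. Consequently,
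$$\pi\phi_1(\partial M)\subset\overline{f(E)}\cup\{\psi\ge\alpha/2\}.$$
The right-hand side is closed and misses $K$. Choose a closed neighborhood $W\subset E_1$ of $K$ disjoint from it. Then $A=\phi_1^{-1}(W\times\mathbb D)$ is closed, misses $\partial M$, and lies above $E_2$.

Choose continuous functions $r_1:E\to(0,\frac12)$ and $r_2:\partial M\to(\frac12,1)$ such that, for $a\in\mathbb S$,
$$d((e,ra),(e,0))\le\tfrac14\ \text{ if }r\le r_1(e),\qquad(e,ra)\notin A\ \text{ if }r\ge r_2(e,a).$$
Let $\chi:E\to[0,1]$ be continuous, equal to $1$ on $E_2$ and to $0$ outside $E_3$. Define a homeomorphism $\rho$ of $M$ on each radius as follows. It fixes $[0,r_1/2]$ and $1$, sends $r_2$ to $\chi r_1+(1-\chi)r_2$, and is affine in between. Put $\phi=\phi_1\rho^{-1}$.

The map $\phi$ moves only points $\xi=(e,a)$ with $e\in E_3$. For these points, the distance from $q\phi(\xi)$ to $q(\xi)$ is at most $7\alpha(e)\le\varepsilon(q(\xi))$. So $q\phi$ is $\varepsilon$-close to $q$.

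Over $N\setminus(K\times\{0\})$, the map $q\phi$ is a homeomorphism. For $k\in K$, the preimage of a small neighborhood of $(k,0)$ consists of points $(e,a)\in\rho(A)$ with $\|e-k\|\le\alpha(k)$. They satisfy $\|a\|\le r_1(e)$, so they lie within distance $1/2$ of $(k,0)$. Thus $q\phi$ is $d$-thin.

By Lemma 2.2, $q$ can be approximated by homeomorphisms $\beta:M\to N$ over $Y$ with $\beta(k,0)=(k,0)$ for $k\in K$. Let $\pi_N:N\to E$ be the projection, and put $\pi_1=\pi_N\beta$. Assertion (i) follows from the definition of $N$. For (ii), take another such homeomorphism $\beta'$ arbitrarily close to $q$. Then $\pi\beta'^{-1}\beta=\pi_Nq\beta'^{-1}\beta$ is arbitrarily close to $\pi_N\beta$. □

*Proof of Proposition 3.3.* Fix a compatible metric $d$ on $M$ and a tolerance on $E$. We verify the assumption of Lemma 2.2 for $\pi$ and the group of all homeomorphisms over $Y$.

*Step 1.* Approximate $\pi|_{\partial M}$ by a closed embedding $j$ from Lemma 3.2, and put $K=j(\partial M)$. By (3.6) and Lemma 3.3, there is a homeomorphism $\phi_0$ over $Y$ such that $\pi\phi_0$ is close to $\pi$ and equals $j$ on $\partial M$.

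The set $\phi_0(\partial M)$ is the graph of a continuous map $K\to\mathbb D$. Identify $(\mathbb D,0)$ with $(\mathbf s,0)$, extend this map to $E$, and subtract it from the second coordinate. We may thus assume that $\phi_0(p)=(j(p),0)$ on $\partial M$.

Take $\pi_1$ from Lemma 3.4, and put $\pi_2=\pi_1\phi_0$. This surjection equals $j$ on $\partial M$ and can be approximated by maps $\pi\phi$. Moreover,
$$\pi_2(\xi_n)\to j(p)\ \Longrightarrow\ \xi_n\to p\qquad(p\in\partial M).\tag{3.7}$$
We can make $\pi_2$ as close to $\pi$ as we wish. In particular, we arrange that
$$d\big((\pi\xi,0),(\pi_2\xi,0)\big)\le\tfrac18\qquad(\xi\in M).\tag{3.8}$$

*Step 2.* For $p=(e,a)\in\partial M$ and $r\in[0,1]$, write $[p,r]=(e,ra)$. Choose continuous functions $r_0:E\to(0,\frac12)$ and $\eta:\partial M\to(0,1)$ with
$$d([p,r],(e,0))\le\tfrac18\ \text{ if }r\le r_0(e),\qquad d([p,r],[p,r'])\le\tfrac18\ \text{ if }|r-r'|\le2\eta(p).$$
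The map
$$c(p,\nu)=\big[p,\ 1-(1-r_0(e))\exp(-\eta(p)\nu)\big]$$
is continuous on $\partial M\times[0,\infty]$, and
$$d(c(p,\nu),c(p,\nu'))\le\tfrac18\qquad\text{if }|\nu-\nu'|\le2.\tag{3.9}$$
By (3.7) and compactness of $[0,\infty]$, each $k\in K$ has an open neighborhood $W_k$ such that
$$\pi_2[p,r]\in W_k\ \Longrightarrow\ r>\tfrac12\ \text{ and }\ \sup_\nu d\big(c(p,\nu),c(j^{-1}k,\nu)\big)\le\tfrac18.\tag{3.10}$$

We next choose continuous functions $\frac12<r_1<r_2<\dots<1$ on $\partial M$, tending uniformly to $1$, with
$$\overline{\pi_2\{r\ge r_1\}}\subset\bigcup_{k\in K}W_k,\qquad\overline{\pi_2\{r\le r_n\}}\cap\overline{\pi_2\{r\ge r_{n+1}\}}=\emptyset.\tag{3.11}$$
This is possible for two reasons. By (3.7), $\overline{\pi_2\{r\le r_n\}}$ misses $K$. By normality, $\overline{\pi_2\{r\ge r'\}}$ lies in any prescribed neighborhood of $K$ for a suitable continuous function $r'<1$.

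Define $\nu[p,r]$ to be $0$ for $r\le r_0$, to be $n$ at $r=r_n$, to be affine in between, and to be $\infty$ at $r=1$. Put $\rho[p,r]=[p,r]$ for $r\le r_0$ and $\rho[p,r]=c(p,\nu[p,r])$ otherwise. This is a homeomorphism of $M$: it is continuous, is a strictly increasing bijection of each radius, and is the identity near $E\times\{0\}$.

*Step 3.* We check that $\pi_2\rho^{-1}$ is $d$-thin at each $e\in E$.

- If $e\in K$, this follows from (3.7).
- Suppose that $e\notin\overline{\pi_2\{\nu\ge1\}}$. Then $\nu(\xi)<1$ whenever $\pi_2\xi$ is near $e$. By (3.9), the choice of $r_0$, and (3.8), these points satisfy $d(\rho\xi,(e,0))\le1/2$ once the neighborhood is small enough.
- Otherwise, $e\in W_k\setminus K$ for some $k$. Since $\pi_2$ is onto and maps $\partial M$ into $K$, there is a least $n\ge1$ with $e\in\overline{\pi_2\{\nu\le n\}}$. By (3.11), $\nu$ takes values in $[n-1,n+1]$ on the preimage of a small neighborhood of $e$. By (3.9) and (3.10), the image of this preimage under $\rho$ has diameter at most $3/8$.

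Since $\pi\rho^{-1}=\pi$, the map $\pi_2\rho^{-1}$ is as close to $\pi$ as $\pi_2$ is. It can be approximated by maps $\pi\phi$, and thinness is open. Lemma 2.2 now applies, and pointwise limits of maps over $Y$ are over $Y$. □

We arrive at the main result.

**Theorem 3.1** (linearization under pseudo-regularity)**.** *Let $X$ be a separable Banach space, $Y$ a finite-dimensional space, $C\subset X$ a closed convex set, and $F:\Omega\to Y$ a $C^1$ mapping on an open set. Suppose that the associated multifunction $T$ is $(\gamma,h,\mu)$-pseudo-regular along a receding path on a relatively open set $E\subset C\cap\Omega$, in the sense of Definition 3.2. Then there is a homeomorphism $\Phi$ of $E$ onto an open subset of $Y\times\ell^2$ such that*
$$F(\Phi^{-1}(y,w))=y\qquad\text{for all }(y,w)\in\Phi(E).$$
*In particular, $T$ is topologically regular at $(x,F(x))$ for every $x\in E$, and each solution set $E\cap F^{-1}(y)$ is homeomorphic to an open subset of $\ell^2$.*

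*If, in addition, $E=X$ and $F$ has a restoration on $X\times Y$, then $\Phi$ can be taken onto $Y\times\ell^2$.*

*Proof.* Proposition 3.3 and (F1) identify $E$ with $E\times\mathbf s$ over $Y$. Apply Proposition 3.2 and identify $\mathbf s$ with $\ell^2$. For topological regularity, restrict to a product of open balls. □

**Remark 3.2.** The same coordinates serve all constraints $F(x)\in S$, where $S\subset Y$ is arbitrary. The feasible set in $E$ becomes an open subset of $S\times\ell^2$. No differentiability or modulus of continuity is asserted for $\Phi$.

## 4. Infinitesimal Characterization for Topological Regularity

Let $\mathbb H$ be a separable infinite-dimensional Hilbert space, $K$ a closed convex subset of a Euclidean space $Y$, and $g$ a $C^2$ mapping into $Y$ near $\bar x\in\mathbb H$, with $g(\bar x)\in K$. Write $N(K,\cdot)$ for the normal cone and $\sigma_{\rm ess}$ for the essential spectrum. Consider the point-based condition
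$$\min\sigma_{\rm ess}\big(\nabla^2\langle\lambda,g\rangle(\bar x)\big)<0\quad\text{for all }\lambda\in N(K,g(\bar x))\setminus\{0\}\text{ with }Dg(\bar x)^*\lambda=0.\tag{4.1}$$
Robinson's constraint qualification says that no such $\lambda$ exists, whereas (4.1) even allows $Dg(\bar x)=0$. Recall that, for a bounded self-adjoint operator $A$, the number $\min\sigma_{\rm ess}(A)$ is the least limit of $\langle Aw_n,w_n\rangle$ along weakly null sequences of unit vectors.

**Proposition 4.1.** *Put $C=\mathbb H\times K$ and $F(x,k)=g(x)-k$. Under (4.1), Definition 3.2 holds on a neighborhood of $\bar p=(\bar x,g(\bar x))$ in $C$, with $m=1$, $\gamma=2$, and $h=\delta$.*

*Proof.* Put $J=DF(\bar p)$ and $Q=\frac12D^2g(\bar x)$. Let $W$ be the nonempty set of limits of $Q(w_n,w_n)$ along weakly null unit sequences.

By (4.1), no nonzero linear form is nonnegative on both $J(C-\bar p)$ and $W$. The convex cone generated by these two sets is therefore $Y$. Finitely many $q_1,\dots,q_N\in W$, with $N\ge1$, suffice for this. Expressing $-\sum q_j$ in this cone and normalizing, we find $c_j>0$, $s\ge0$, and $\xi_0\in B_0:=(C-\bar p)\cap\mathbb B(0,1)$ with
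$$\sum_jc_j^2=1,\qquad sJ\xi_0+\sum_jc_j^2q_j=0.\tag{4.2}$$
An absorbing convex subset of $Y$ is a neighborhood of zero. So, for some $\sigma>0$,
$$J(B_0)+\sum_j[-2c_j,2c_j]\,q_j\supset\mathbb B(0,\sigma).\tag{4.3}$$

From the sequences defining the $q_j$, successively select vectors $w_{j,n}$ far enough out that their inner products and $Q$-products with all earlier selections have norm less than $1/n$. Interpolate as in (3.1). We obtain weakly null, asymptotically orthonormal paths $w_j(\tau)$ with
$$Q(w_j(\tau),w_j(\tau))\to q_j,\qquad Q(w_i(\tau),w_j(\tau))\to0\quad(i\ne j).$$
After discarding an initial interval, let $v_\tau$ be the normalization of $\sum c_jw_j(\tau)$. We regard these vectors as elements of $\mathbb H\times\{0\}$.

Let $\theta\in(0,1/8]$ and $\varepsilon>0$ be small. Choose $r\le\varepsilon$ so that $Dg$ and $D^2g$ differ by at most $\varepsilon$ from their values at $\bar x$ on $\mathbb B(\bar x,3r)$. For $p\in C$ with $\|p-\bar p\|<r$ and $0<\delta<r$, put
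$$z=p+\delta v_\tau+s\delta^2(\bar p+\xi_0-p),\qquad\mu=\theta\delta.$$
For small $\varepsilon$, we have $z\in C$, and (P1) holds. Below, the constants in $O(\cdot)$ do not depend on $\theta$ or $\varepsilon$. The terms $o(1)$ tend to zero as $\tau\to\infty$, uniformly on compact sets of $(p,\delta)$.

Since $Y$ is finite-dimensional, $DF(p)w_j(\tau)=o(1)$. Taylor's formula and (4.2) give
$$F(z)-F(p)=O(\varepsilon\delta^2)+o(1).\tag{4.4}$$
For $p'\in C\cap\mathbb B(z,\mu)$ and $\xi\in B_0$, we also have
$$DF(p')w_j(\tau)=2\delta c_jq_j+O((\theta+\varepsilon)\delta)+o(1),$$
$$DF(p')\big[\delta(\bar p+\xi-p')\big]=\delta J\xi+O(\varepsilon\delta).$$
The vectors $\delta(\bar p+\xi-p')+\sum t_jw_j(\tau)$, with $\xi\in B_0$ and $|t_j|\le1$, form a convex subset of $(C-p')\cap\mathbb B(0,2N+1)$.

Fix $\theta$ small enough. For small $\varepsilon$ and large $\tau$, (4.3) shows that the image of this set under $DF(p')$ comes within $\sigma\delta/2$ of every point of $\mathbb B(0,\sigma\delta)$. By separation, it contains $\mathbb B(0,\sigma\delta/3)$. Now (F5) gives (P2) with $\kappa=4(2N+1)/\sigma$. Finally, (4.4) gives (P3) if $\varepsilon$ is small enough compared with $\theta$. □

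**Theorem 4.1** (stable topological regularity)**.** *With $\mathbb H$, $K$, and $g$ as above, consider the following property.*

**(S)** *There is $\varepsilon>0$ such that $\tilde g(\cdot)-K$ is topologically regular at $(\bar x,0)$ for every $C^2$ mapping $\tilde g$ with $\tilde g(\bar x)\in K$ and $\|D^j\tilde g(\bar x)-D^jg(\bar x)\|<\varepsilon$, $j=0,1,2$.*

*Condition (4.1) implies (S). If $K$ is polyhedral, the two are equivalent.*

*Proof.* Condition (4.1) persists under these perturbations. Indeed, the unit sphere of $Y$ is compact, the normal cone mapping has closed graph, and $\min\sigma_{\rm ess}$ is continuous in the operator norm. The map $(x,k)\mapsto(x,\tilde g(x)-k)$ identifies $\mathbb H\times K$ locally with the graph of $\tilde g-K$. So (S) follows from Proposition 4.1 and Theorem 3.1.

Now let $K$ be polyhedral, and let a unit vector $\lambda$ violate (4.1). Choose $k$ near $g(\bar x)$ in the relative interior of the face exposed by $\lambda$. Near $k$, the set $K$ coincides with $k+L+K_0$. Here $L\subset\lambda^\perp$ is a subspace, and $K_0\subset L^\perp$ is a cone on which $\langle\lambda,n\rangle\le-c\|n\|$ for some $c>0$.

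Choose a small linear map $A:\mathbb H\to\lambda^\perp$ such that $Dg(\bar x)+A$ has range $\lambda^\perp$. For small $t>0$, put
$$\tilde g(x)=g(x)+k-g(\bar x)+A(x-\bar x)+t\|x-\bar x\|^2\lambda.$$
The space $\mathbb H_0=(Dg(\bar x)+A)^{-1}(L)$ has finite codimension. The compression of $\nabla^2\langle\lambda,g\rangle(\bar x)$ to $\mathbb H_0$ has essential spectrum in $[0,\infty)$. Hence, for all but countably many $t>0$, the form $D^2\langle\lambda,\tilde g\rangle(\bar x)$ is nondegenerate on $\mathbb H_0$ and has finite index $\nu$. Fix such a $t$.

By the classical implicit function theorem, the solutions $(x,l,n)\in\mathbb H\times L\times L^\perp$ of
$$\tilde g(x)-k-l-n\in\mathbb R\lambda$$
near $(\bar x,0,0)$ have $C^2$ coordinates $(w,n)\in\mathbb H_0\times L^\perp$. Let $f(w,n)$ be the coefficient of $\lambda$ in this inclusion. Then $f(\cdot,0)$ has a nondegenerate critical point of index $\nu$ at zero. Near the origin, $D_nf(w,n)n'\ge c\|n'\|/2$ for all $n'\in K_0$.

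Consider the germ $S=\{(w,n):n\in K_0,\ f(w,n)\le0\}$. Shrinking $n$ to zero deforms the pair $(S,S\setminus\{0\})$ onto its part in $\{n=0\}$. The origin is not crossed, because $f(0,n)>0$ for $n\in K_0\setminus\{0\}$. Thus the local homology of $S$ at zero equals the critical groups of $f(\cdot,0)$. For a nondegenerate critical point of finite index $\nu$, the group in degree $\nu$ is nonzero [10, Chapter I, §4].

But $S$ is the part of $\operatorname{gph}(\tilde g-K)$ above the half-line $(-\infty,0]\lambda$. Topological regularity would identify it locally with $(-\infty,0]\times\ell^2$ at a boundary point, where all local homology groups vanish. Hence (S) fails. □

Compact Hessians do not satisfy the inequality in (4.1). They call for a gauge which decreases along the path.

**Theorem 4.2** (compact quadratic forms)**.** *Let $f(x)=\langle Ax,x\rangle$, with $A$ compact and self-adjoint on $\mathbb H$. List the absolute values of its positive and negative eigenvalues, with multiplicity, as $\lambda_1^\pm\ge\lambda_2^\pm\ge\cdots$. Then $f$ is topologically regular at $(0,0)$ if and only if both lists are infinite and*
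$$\inf_k\frac{\lambda_{k+1}^+}{\lambda_k^+}>0,\qquad\inf_k\frac{\lambda_{k+1}^-}{\lambda_k^-}>0.$$

*Proof.* Suppose that $f$ is topologically regular. It takes both signs, so both lists are nonempty. Choose a product neighborhood with contractible fibres which lies in $\mathbb B(0,1)$ and contains some $\mathbb B(0,\delta)$.

Assume that $\lambda_{k+1}^+<y:=\delta^2\lambda_k^+$, where $\lambda_{k+1}^+=0$ if the list ends at $k$. Let $\mathbb H_k$ be spanned by the first $k$ positive eigenvectors. The ellipsoid $\mathbb H_k\cap f^{-1}(y)$ lies in $\mathbb B(0,\delta)$, so it contracts in $\mathbb B(0,1)\cap f^{-1}(y)$. The orthogonal projection onto $\mathbb H_k$ does not vanish on the latter set. The ellipsoid would then contract in $\mathbb H_k\setminus\{0\}$, which is impossible. The same argument applies to $-f$.

Conversely, let $c\in(0,1)$ bound both ratios from below. For every large $n$, there are unit eigenvectors $e_n^\pm$ with eigenvalues $\pm a_n^\pm$, where $a_n^\pm\in(c^{n+1},c^n]$. Put
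$$w_n=\frac{\sqrt{a_n^-}\,e_n^++\sqrt{a_n^+}\,e_n^-}{\sqrt{a_n^++a_n^-}},$$
and define $v_\tau$ for large $\tau$ by (3.1). Then $f(v_\tau)=0$. Take $z=x+\delta v_\tau$, $\mu=\delta/4$, $\gamma=2$, and $h=\delta c^\tau$.

For $n\le\tau\le n+1$, let $\Pi$ be the orthogonal projection onto the span of $e_n^\pm$ and $e_{n+1}^\pm$. We have $\Pi x\to0$ uniformly on compact sets. For large $\tau$ and $x'\in\mathbb B(z,\mu)$,
$$\|\nabla f(x')\|\ge2c^{n+2}\|\Pi x'\|\ge c^2h,\qquad|f(z)-f(x)|\le2c^{-1}h\|\Pi x\|.$$
These estimates give (P2) and (P3), so Theorem 3.1 applies. □

We finish with degeneracy of arbitrary order. Let $f_1,\dots,f_d$ be smooth vector fields on a smooth manifold $\mathcal M$ of dimension $n\ge1$, and consider
$$\dot q=\sum_{i=1}^du_if_i(q),\qquad q(0)=q_0,\qquad u\in X=L^p([0,1],\mathbb R^d).$$
The controls whose trajectories exist on $[0,1]$ form an open set $\Omega$, and the endpoint mapping $F(u)=q(1)$ is $C^1$ there. A control is *regular* if $DF(u)$ is onto.

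**Theorem 4.3** (endpoint mappings)**.** *Let $1\le p<\infty$, and suppose that the $f_i$ and their iterated Lie brackets span the tangent space at $q_0$.*

*(i) The endpoint mapping is a topological submersion with fibre $\ell^2$ at every $u\in\Omega$. Each nonempty set $F^{-1}(q_1)$ is homeomorphic to an open subset of $\ell^2$.*

*(ii) Suppose also that $\mathcal M=\mathbb R^n$, that the bracket condition holds everywhere, and that $\Omega=X$. Then a homeomorphism $X\to\mathbb R^n\times\ell^2$ transforms $F$ into the first projection.*

*Proof.* We use the nilpotent approximation theorem [5]. In privileged coordinates at $q_0$, there are dilations
$$\Delta_\varepsilon(q)=(\varepsilon^{\gamma_1}q^1,\dots,\varepsilon^{\gamma_n}q^n)$$
such that the fields $\varepsilon(\Delta_\varepsilon^{-1})_*f_i$ converge as $\varepsilon\downarrow0$, with all derivatives on compact sets, to bracket-generating fields.

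By the usual proof of the Chow–Rashevskii theorem, the endpoint mapping of the limit system, restricted to some $n$-dimensional space of piecewise constant controls, has rank $n$ at some control $c$. Near $c$ in this space, the maps $u\mapsto\Delta_\varepsilon^{-1}F(\varepsilon u)$ converge to it in $C^1$. This is where the higher orders $\gamma_i$ enter: they make $\varepsilon c$ regular for all small $\varepsilon>0$.

Follow $c$ by its reverse, rescale time to $[0,1]$, and normalize in $L^p$. We obtain a unit vector $w$ such that $\varepsilon w$ is regular and $F(\varepsilon w)=q_0$ for all $\varepsilon$ in some interval $(0,\delta_0)$. Define
$$v_\tau(t)=\tau^{1/p}w(\tau t)\ \text{ on }[0,1/\tau],\qquad v_\tau(t)=0\ \text{ elsewhere}.$$
This continuous path of unit vectors is receding, because its supports shrink to a point. For $\tau\ge2$, let $S_\tau u$ vanish on $[0,1/\tau]$, and put
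$$(S_\tau u)(t)=\frac{\tau}{\tau-1}\,u\Big(\frac{\tau t-1}{\tau-1}\Big)\qquad\text{on }(1/\tau,1].$$
The operators $S_\tau$ are uniformly bounded and strongly continuous in $\tau$, and they converge strongly to the identity. Set
$$z(u,\delta,\tau)=\delta v_\tau+S_\tau u.$$

This control first traverses the regular loop of $\delta\tau^{1/p-1}w$ and then the trajectory of $u$. Hence $F(z)=F(u)$. Also, $z$ is regular, because the remaining flow is a local diffeomorphism. For large $\tau$, we have $\|z-u-\delta v_\tau\|\le\delta/8$, uniformly on compact sets of $(u,\delta)$.

Work above a chart of $\mathcal M$, with $C=X$, a single target block, and exponent $\gamma=2$. By (F5) and continuity of $DF$, conditions (P1) and (P2) hold for sufficiently small positive continuous functions $\mu\le\delta/8$ and $h$. Condition (P3) holds because $F(z)=F(u)$. Theorem 3.1 proves (i).

Under the assumptions of (ii), $F$ is a Hurewicz fibration [8]. A Hurewicz fibration over a metric space has a continuous path-lifting function which lifts constant paths to constant paths [15]. Lift the segment from $F(u)$ to $y$, starting at $u$, and take the endpoint. This is a restoration on $X\times\mathbb R^n$, so the last assertion of Theorem 3.1 applies. □

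**Remark 4.1.** The restriction $p<\infty$ is necessary. For $\dot q^1=u_1$, $\dot q^2=u_2$, $\dot q^3=(q^2)^2u_1$ and $q_0=0$, all controls near $(1,0)$ in $L^\infty$ satisfy $q^3(1)\ge0$. The system is bracket generating, but its endpoint mapping is not open at that control in the $L^\infty$ topology.
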